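# A Retrospective Trust-Region Update That Is Asymptotically Optimal in Narrow Curved Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the retrospective ratio of Bastin, Malmedy, Mouffe, Toint and Tomanos can provably steer the trust-region radius better than the classical ratio. We consider quadratic penalty functions, with small parameter $\mu$, whose valley floor is a curve. We count the iterations needed to cross an arc of nonzero slope and curvature, starting on the floor. The methods are monotone, solve Euclidean subproblems exactly, keep the radius below a small fixed cap, and use Hessians that are exact up to a bounded error.

No choice of radii crosses the arc in fewer than $K_*-O(1)$ successful iterations, where $K_*$ is an explicit multiple of $\mu^{-1/3}$. A retrospective update with threshold $4/5$, started with a radius of at least $\mu^{1/3}$, takes $K_*+O(1)$ successful iterations and rejects no step after its first success. In contrast, every method with a positive acceptance threshold that expands the region in the usual way when the classical ratio is at least one takes $K_*+\Omega(K_*/\log K_*)$ iterations, for suitable bounded Hessian errors.

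**Keywords:** trust-region methods, retrospective ratio, curved valleys, iteration complexity.

## 1 Introduction

A trust-region method adjusts its radius by comparing the decrease achieved by a step with the decrease predicted by a model (see Conn, Gould and Toint, 2000). Classically, this is the model that produced the step. Bastin, Malmedy, Mouffe, Toint and Tomanos (2007) proposed using the model built at the end of the step, and showed that the usual convergence theory survives. Fan, Pan and Song (2016) extended the idea to radii converging to zero. Rieussec and Bastin (2026a) proved that it has the same worst-case complexity order as the classical update, and then studied its asymptotic and numerical behaviour (2026b, 2026c).

These theorems show that the retrospective ratio is no worse than the classical one. We know of none that identifies problems on which it is better. Yet the tables of Bastin et al. (2007) show marked gains on several problems with curved valleys: the number of rejected steps falls from 74 to 11 on `MARATOSB`, and from 74 to 3 on `FLETCHCR`. What does the new model detect in such a valley that the old one misses?

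We answer this question for narrow valleys with a one-dimensional floor, under the assumptions summarized in the abstract and stated in Section 3. Such a valley has a critical step length, which no choice of radii can exceed on average. As a steady step grows from zero to this length, the classical ratio *rises* from $1$ to $4/3$, while the retrospective ratio *falls* from $1$ to $4/5$. These numbers do not depend on the valley. Since radius thresholds lie in $(0,1)$, only the retrospective test can locate the critical length.

We use this to construct a retrospective update whose number of successful iterations is within an additive constant of the best possible. We also show that the usual classical updates can be forced to exceed that optimum by an unbounded amount.

Slow progress in curved valleys is a familiar phenomenon. Jarre (2013) proves lower bounds for descent paths on Nesterov's Chebyshev–Rosenbrock function, and Brooks (2023) gives heuristic and measured power laws for Levenberg–Marquardt methods. In our setting the order $\mu^{-1/3}$ is suggested by a simple balance of terms. Our contribution is the exact constant and the comparison of the two ratios that it permits. We borrow from Hei (2003) the idea of multiplying the step length by a function of the ratio. Walmag and Delhez (2005) already observed that a classical ratio well above one need not justify an expansion.

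Section 2 states the algorithm and Section 3 contains the analysis. Section 4 relates it to published computations, and Section 5 discusses its limits.

## 2 A retrospective algorithm with threshold 4/5

We consider the minimization of

$$f(x)=f_0(x)+\frac{1}{2\mu}\|c(x)\|^2,\qquad x\in\mathbb{R}^n, \tag{2.1}$$

where $n\geqslant2$, $c$ takes values in $\mathbb{R}^{n-1}$, $\mu>0$ is small, and the norm is Euclidean. At the iterate $x_k$ we use the model

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle,\qquad g_k=\nabla f(x_k),\quad H_k=\nabla^2f(x_k)+E_k, \tag{2.2}$$

where the symmetric matrix $E_k$ is a possible error. The classical ratio and, for an accepted step, the retrospective ratio are

$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)},\qquad \tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}. \tag{2.3}$$

**Algorithm 2.1: Retrospective algorithm with threshold 4/5**

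**Step 0: Initialization.** Choose $x_0$, radii $0<\Delta_0\leqslant\Delta_{\max}$ and $\eta_1\in(0,\frac12]$. Set $k=0$.

**Step 1: Step calculation.** Let $s_k$ be a global minimizer of $m_k(x_k+s)$ subject to $\|s\|\leqslant\Delta_k$.

**Step 2: Acceptance.** If $\rho_k\geqslant\eta_1$, call the iteration successful and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

**Step 3: Radius update.** If the iteration is unsuccessful or $\tilde\rho_{k+1}<\frac25$, set $\Delta_{k+1}=\frac14\Delta_k$. Otherwise let $\psi_k=\frac35+\frac12\min[\tilde\rho_{k+1},1]$ and set

$$\Delta_{k+1}=\begin{cases}\max[\psi_k\|s_k\|,\tfrac12\Delta_k]&\text{if }\tilde\rho_{k+1}<\frac45,\\[2pt] \min\big[\Delta_{\max},\max[\psi_k\|s_k\|,\Delta_k]\big]&\text{if }\tilde\rho_{k+1}\geqslant\frac45.\end{cases} \tag{2.4}$$

Increase $k$ by one and return to Step 1.

This is an instance of the method of Bastin et al. (2007), with their parameters set to $\tilde\eta_1=\frac25$, $\tilde\eta_2=\frac45$, $\gamma_1=\frac14$ and $\gamma_2=\frac12$. It uses neither $\mu$ nor the decomposition (2.1).

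## 3 Iteration counts in a narrow valley

Our assumptions cover Algorithm 2.1 as well as methods that choose their radii in any other way.

**A.1** The function $f_0$ is $C^2$ and $c$ is $C^3$. Neither depends on $\mu$.

**A.2** The set $\{c=0\}$ contains an injective unit-speed arc $\xi:[0,\ell]\to\mathbb{R}^n$, $\ell>0$, along which the Jacobian $J$ of $c$ has full rank, $\langle\nabla f_0,\xi'\rangle<0$ and $\xi''\neq0$.

**A.3** The models are given by (2.2) with $\|E_k\|\leqslant M$, where $M\geqslant0$ is independent of $\mu$. Steps are computed and accepted as in Steps 1 and 2, with a fixed $\eta_1\in[0,1)$.

**A.4** The starting point is $x_0=\xi(0)$, and $0<\Delta_k\leqslant\Delta_{\max}$ for all $k$. The constant $\Delta_{\max}$ is sufficiently small for the given valley, but is independent of $\mu$ and $M$.

The cap prevents jumps to distant parts of the valley. It is much larger than the accepted steps.

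The implicit function theorem extends the arc slightly beyond its ends as a $C^3$ curve. We fix a thin compact tubular neighbourhood $\mathcal N$ of this curve, and take $\Delta_{\max}$ so small that $\mathcal N$ contains all points within $2\Delta_{\max}$ of the arc.

For $x\in\mathcal N$, let $u(x)$ be the parameter of the nearest point of the curve. Let $v(x)$ be the continuous unit null vector of $J(x)$ that equals $\xi'$ on the curve. Then $u$ is $C^2$, $\nabla u=v$ on the curve, and the distance from $x$ to the curve is $O(\|c(x)\|)$. We define

$$G=-\langle\nabla f_0,v\rangle,\qquad b=\nabla^2c[v,v],\qquad \hat b=\frac{b}{\|b\|},\qquad h=\Big(\frac{2G}{\|b\|^2}\Big)^{1/3}. \tag{3.1}$$

On the curve, $b=-J\xi''\ne0$. Thus $G$, $\|b\|$ and $h$ are positive and Lipschitz continuous on $\mathcal N$ if the tube is thin enough. We write $\varepsilon=\mu^{1/3}$, call $\varepsilon h(x)$ the *critical length*, and set

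$$K_*=\frac1\varepsilon\int_0^\ell\frac{du}{h(\xi(u))}=\mu^{-1/3}\int_0^\ell\Big(\frac{\|b\|^2}{2G}\Big)^{1/3}du. \tag{3.2}$$

The *crossing time* $K$ is the first $k$ with $x_k\in\mathcal N$ and $u(x_k)\geqslant\ell$. We denote by $K_{\rm s}$ the number of successful iterations before $K$. Both are infinite if the arc is never crossed.

All statements below are for sufficiently small $\mu$. Constants in $O(\cdot)$ may depend on the valley and on $M$, but not on $\mu$, $k$ or the radii. They depend on $f_0$ only through bounds for $\nabla f_0$, $\nabla^2f_0$ and $1/G$ on $\mathcal N$.

### 3.1 The Two Ratios along the Valley

We measure step lengths, residuals and progress by

$$t_k=\frac{\|s_k\|}{\varepsilon h(x_k)},\qquad z(x)=\frac{2c(x)}{\varepsilon^2h(x)^2\|b(x)\|},\qquad \Lambda(x)=\frac1\varepsilon\int_0^{u(x)}\frac{du}{h(\xi(u))}, \tag{3.3}$$

and write $z_k=z(x_k)$ and $\omega_k=\langle z_k,\hat b(x_k)\rangle$.

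By Moré and Sorensen (1983), a feasible $s_k$ solves the subproblem if and only if, for some $\lambda_k\geqslant0$,

$$(H_k+\lambda_kI)s_k=-g_k,\qquad H_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{3.4}$$

We call the step *interior* if $\|s_k\|<\Delta_k$. We call it *regular* if $\lambda_k\leqslant\varepsilon^{-2}$, and *tiny* otherwise. We first describe a single step.

**Lemma 3.1** Suppose that A.1–A.4 hold, that $x_k$ is within $\Delta_{\max}$ of the arc, and that $\|z_k\|\leqslant4$. There is a constant $\bar t\geqslant2\max_{\mathcal N}h/\min_{\mathcal N}h$ such that $f(x_k+s_k)>f(x_k)$ whenever $t_k>\bar t$.

If $t_k\leqslant\bar t$, then, with $e_k=\varepsilon h\langle v,E_kv\rangle/G$ evaluated at $x_k$,

$$(\omega_k+e_k)t_k\leqslant1+O(\varepsilon),\qquad (\omega_k+e_k)t_k=1+O(\varepsilon)\ \text{ if $s_k$ is interior}, \tag{3.5}$$

$$\Lambda(x_k+s_k)-\Lambda(x_k)=t_k+O(\varepsilon). \tag{3.6}$$

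In this case a tiny step has $t_k=O(\varepsilon)$, and a regular step satisfies

$$z(x_k+s_k)=t_k^2\,\hat b(x_k+s_k)+O(\varepsilon). \tag{3.7}$$

The constants in this lemma are independent of $M$, provided $\varepsilon M\leqslant1$.

**Proof.** We drop the index $k$. Since $c=O(\varepsilon^2)$, we have $H=W+J^TJ/\mu$ with

$$W=\nabla^2f_0+E+\frac1\mu\sum_ic_i\nabla^2c_i=O(1/\varepsilon),$$

and

$$m(x+s)-m(x)=\langle\nabla f_0,s\rangle+\tfrac12\langle s,Ws\rangle+\frac{\|c+Js\|^2-\|c\|^2}{2\mu}. \tag{3.8}$$

Write $s=\delta v+w$ with $w\perp v$. Because (3.8) is nonpositive, $c+Js$ is $O(\varepsilon^2+\varepsilon\|s\|)$. The same bound then holds for $w$.

If $\|s\|\geqslant\varepsilon$, Taylor's theorem gives

$$c(x+s)=\tfrac12\|s\|^2b+O(\varepsilon\|s\|)+O(\|s\|^3),$$

where the last constant depends only on $c$ and $\mathcal N$. For small $\Delta_{\max}$ and large $t$, each error term has norm at most $\frac18\|b\|\|s\|^2$. Hence

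$$f(x+s)-f(x)\geqslant\frac{\|b\|^2\|s\|^4}{32\mu}-O(\|s\|),$$

which is positive when $t$ exceeds a sufficiently large constant $\bar t$.

Now let $t\leqslant\bar t$, so that $s=O(\varepsilon)$ and $w=O(\varepsilon^2)$. Put

$$\beta=\langle v,Hv\rangle=\langle v,Wv\rangle=\frac{G}{\varepsilon h}(\omega+e)+O(1).$$

The inner product of the first equation in (3.4) with $v$ yields

$$(\beta+\lambda)\delta=G-\langle v,Ww\rangle=G+O(\varepsilon). \tag{3.9}$$

Since $\beta+\lambda\geqslant0$, we deduce that $\delta>0$, and therefore that $\delta=\|s\|+O(\varepsilon^2)$. Now (3.5) follows because $\lambda\delta\geqslant0$, with equality for interior steps. Equation (3.9) also gives $\lambda\delta=O(1)$, so tiny steps have $t=O(\varepsilon)$. Moreover, $u(x+s)-u(x)=\delta+O(\varepsilon^2)$, which proves (3.6).

Finally, write $w=J^Tq$ and $B=JJ^T$, so that $Js=Bq$ and $q=O(\varepsilon^2)$. Multiplying the first equation in (3.4) by $\mu B^{-1}J$ gives

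$$c+(B+\mu\lambda I)q=-\mu B^{-1}J(\nabla f_0+Ws)=O(\varepsilon^3). \tag{3.10}$$

For a regular step $\mu\lambda\leqslant\varepsilon$, whence $c+Js=O(\varepsilon^3)$. Thus $c(x+s)=\frac12\|s\|^2b+O(\varepsilon^3)$, which is (3.7). □

The next result shows that the two predictions differ by one quartic term.

**Lemma 3.2** Suppose that the assumptions of Lemma 3.1 hold and that $s_k$ is regular with $t_k\leqslant\bar t$. Let $U=\frac14\varepsilon h(x_k)G(x_k)$. Then

$$\begin{aligned}
f(x_k)-f(x_k+s_k)&=U\,[\,4t_k+\|z_k\|^2-t_k^4+O(\varepsilon)\,],\\
m_k(x_k)-m_k(x_k+s_k)&=U\,[\,4t_k+\|z_k\|^2-2\omega_kt_k^2+O(\varepsilon)\,],\\
m_{k+1}(x_k)-m_{k+1}(x_{k+1})&=U\,[\,4t_k+\|z_k\|^2-2\omega_kt_k^2+2t_k^4+O(\varepsilon)\,],
\end{aligned} \tag{3.11}$$

the last identity being for a successful iteration.

**Proof.** By (3.1) and (3.3), the following hold up to $O(\varepsilon^2)$:

$$-\langle\nabla f_0,s\rangle=4Ut,\qquad\frac{\|c\|^2}{2\mu}=U\|z\|^2,\qquad\frac{\|c(x+s)\|^2}{2\mu}=Ut^4,\qquad\tfrac12\langle s,Ws\rangle=2U\omega t^2.$$

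Together with (3.8) and $c+Js=O(\varepsilon^3)$, they give the first two identities.

For the third, apply (3.8) at $x+s$ to the step $-s$. Up to $O(\varepsilon^2)$, its first term is $4Ut$, and its second is $2Ut^4$ by (3.7). Taylor's theorem gives

$$c(x+s)-J(x+s)s=c(x)-\tfrac12\|s\|^2b+O(\varepsilon^3).$$

To the same accuracy, the last term is therefore $U(\|z-t^2\hat b\|^2-t^4)=U(\|z\|^2-2\omega t^2)$. □

Suppose that the last accepted step was regular, with scaled length $a$, or that no step has been accepted and $a=0$. Then $z_k=a^2\hat b+O(\varepsilon)$. If $t=t_k\leqslant\bar t$ is bounded away from zero, we obtain

$$a^2t\leqslant1+O(\varepsilon),\qquad\rho_k=\frac AP+O(\varepsilon),\qquad\tilde\rho_{k+1}=\frac A{\tilde P}+O(\varepsilon), \tag{3.12}$$

where

$$A=4t+a^4-t^4,\qquad P=4t+a^4-2a^2t^2,\qquad\tilde P=P+2t^4=4t+t^4+(t^2-a^2)^2. \tag{3.13}$$

In the limit $\varepsilon\to0$, interior steps thus follow the map $a\mapsto a^{-2}$, whose fixed point $1$ is unstable. Steady steps, for which $a=t$, require $t\leqslant1$ and have

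$$\frac AP=\frac4{4-t^3},\qquad\frac A{\tilde P}=\frac4{4+t^3}. \tag{3.14}$$

This is the origin of the values $4/3$ and $4/5$.

### 3.2 A Lower Bound for Arbitrary Radii

We now show that alternating long and short steps cannot beat the steady step $t=1$. Throughout this subsection we consider iterations $k<K$ preceded by at most $2K_*$ successful ones. We denote by $a_k$ the scaled length of the last regular step accepted before iteration $k$, with $a_k=0$ if there is none.

**Lemma 3.3** Suppose that A.1–A.4 hold. Then Lemma 3.1 applies at every such iteration, every accepted step has $t_k<\frac95$, and

$$z_k=a_k^2\,\Pi_k\hat b(x_k)+O(\varepsilon) \tag{3.15}$$

for a symmetric matrix $0\preceq\Pi_k\preceq I$. One may take $\Pi_k=I$ unless the last accepted step was tiny.

**Proof.** We use induction, starting from $z_0=0$. The hypothesis gives $\|z_k\|\leqslant\frac{81}{25}+O(\varepsilon)<4$, while summing (3.6) gives $u(x_k)\geqslant-O(\varepsilon)$. Hence Lemma 3.1 applies.

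Consider an accepted regular step with $t_k\geqslant1$. From (3.15) we have $\|z_k\|^2\leqslant a_k^2\omega_k+O(\varepsilon)$. Since $f$ does not increase, (3.5) and (3.11) imply that

$$t_k^4\leqslant4t_k+\frac{81}{25\,t_k}+O(\varepsilon),$$

and thus that $t_k<\frac95$. After any accepted regular step, (3.7) gives (3.15) with $\Pi_{k+1}=I$.

It remains to consider a sequence of accepted tiny steps issued from a point $\bar x$, which is either $x_0$ or the end of a regular step. For one of these steps, let

$$\theta_i=\frac1{1+\mu\lambda_i},\qquad R_i=\mu\lambda_i\,(B(x_i)+\mu\lambda_iI)^{-1}.$$

Equation (3.10) gives $q=O(\theta_i\varepsilon^2)$. Also $\delta=O(1/\lambda_i)$, and $1/\lambda_i=\theta_i(\mu+1/\lambda_i)\leqslant2\theta_i\varepsilon^2$. Hence $s_i=O(\theta_i\varepsilon^2)$ and, again by (3.10),

$$c(x_i+s_i)=R_i\,c(x_i)+O(\theta_i\varepsilon^3).$$

The sequence contains $O(1/\varepsilon)$ steps, so it stays within $O(\varepsilon)$ of $\bar x$. Replacing $B(x_i)$ by $B(\bar x)$ therefore changes $R_i$ by $O(\theta_i\varepsilon)$, and the last display remains valid for the resulting matrices $\bar R_i$.

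These matrices commute and satisfy $0\preceq\bar R_i\preceq(1-\kappa_0\theta_i)I$ for a constant $\kappa_0>0$. Let $\Pi$ be their running product. At each step, the bound on $\|c(x_i)-\Pi c(\bar x)\|$ is multiplied by $1-\kappa_0\theta_i$ and increased by $O(\theta_i\varepsilon^3)$. It therefore remains $O(\varepsilon^3)$, which proves (3.15). □

To account for the short step that must follow a long one, we introduce a potential $D_k$. It equals $\max[0,1-a_k^{-2}]$ if the last accepted step was regular, $-\frac14$ if it was tiny, and $0$ if there was none. The *loss* of iteration $k$ is

$$\sigma_k=\begin{cases}1-t_k+D_{k+1}-D_k&\text{if the iteration is successful,}\\1&\text{otherwise.}\end{cases}$$

If $K_{\rm s}\leqslant2K_*$, then (3.6) shows that the accepted $t_k$ sum to $K_*+O(1)$. Hence

$$K_{\rm s}=K_*+\sum_{k<K\text{ successful}}\sigma_k+O(1),\qquad K=K_*+\sum_{k<K}\sigma_k+O(1). \tag{3.16}$$

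**Lemma 3.4** Suppose that A.1–A.4 hold and that iteration $k$ is successful. If $s_k$ or the preceding accepted step is tiny, then $\sigma_k\geqslant\frac1{20}$. Otherwise,

$$\sigma_k=\begin{cases}\min[1,a_k^{-2}]-t_k&\text{if }t_k\leqslant1,\\[2pt] (t_k-1)(1+t_k-t_k^2)/t_k^2+O(\varepsilon)&\text{if }t_k>1,\end{cases} \tag{3.17}$$

and, in the second case,

$$t_k^6-(4-2\eta_1)t_k^3-1\leqslant O(\varepsilon). \tag{3.18}$$

In all cases, $\sigma_k\geqslant-O(\varepsilon)$.

**Proof.** If $s_k$ is tiny, then

$$\sigma_k\geqslant\tfrac34-\big(1-\tfrac{25}{81}\big)-O(\varepsilon)>\tfrac1{20}.$$

If it is regular and follows a tiny step, then $\sigma_k=\frac54-t_k+\max[0,1-t_k^{-2}]$, which exceeds $\frac1{10}$ for $t_k\leqslant\frac95$.

In the remaining cases,

$$\sigma_k=\min[1,a_k^{-2}]-t_k+\max[0,1-t_k^{-2}],$$

and $a_k^2t_k\leqslant1+O(\varepsilon)$ by (3.5). This proves (3.17), and also $\sigma_k\geqslant-O(\varepsilon)$ when $t_k\leqslant1$.

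When $t_k>1$, we have $a_k^4\leqslant t_k^{-2}+O(\varepsilon)$ and $P\geqslant2t_k-O(\varepsilon)$. Acceptance gives $A\geqslant\eta_1P-O(\varepsilon)$, which implies (3.18). In particular,

$$t_k^3\leqslant2+\sqrt5+O(\varepsilon).$$

Now $2+\sqrt5$ is the cube of the golden ratio, which is exactly the positive root of $1+t-t^2$. Hence (3.17) gives $\sigma_k\geqslant-O(\varepsilon)$ here too. □

**Theorem 3.5** Suppose that A.1–A.4 hold. Then, for every choice of the radii,

$$K_{\rm s}\geqslant K_*-O(1).$$

**Proof.** If $K_{\rm s}>2K_*$ there is nothing to prove. Otherwise, combine (3.16) with Lemma 3.4. □

The only property of the acceptance test used for this theorem is that $f$ does not increase. The bound therefore holds for every monotone method whose steps have norm at most $\Delta_{\max}$ and satisfy the first two conditions in (3.4) with $\lambda_k\geqslant0$. Exact cubic regularization steps (Nesterov and Polyak, 2006) satisfy those two conditions.

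### 3.3 Optimality of the Retrospective Update

By (3.12), the scaled value of $\psi_k\|s_k\|$ is $T(a,t)+O(\varepsilon)$, where

$$r(a,t)=\frac A{\tilde P},\qquad T(a,t)=t\,\big(\tfrac35+\tfrac12\min[r(a,t),1]\big).$$

The next lemma shows that this quantity moves towards the critical length from either side.

**Lemma 3.6** Let $a\geqslant0$ and $t>0$, and define $\Theta(m)=m+\frac1{15}m(1-m)$.

1. If $a^2t\leqslant1$ and $t\leqslant1$, then $T\leqslant1$.
2. If $a^2t\leqslant1$ and $1\leqslant t\leqslant\frac{11}{10}$, then $r\leqslant\frac45-(t-1)$ and $T\leqslant1+\frac12(t-1)$.
3. If $t\leqslant1$ and $0\leqslant m\leqslant\min[a,t]$, then $T\geqslant\Theta(m)$.

**Proof.** We have $r-\frac45=F/(5\tilde P)$, where

$$F=4t+a^4+8a^2t^2-13t^4=4t(1-t^3)-(t^2-a^2)(9t^2+a^2). \tag{3.19}$$

If $a^2t\leqslant1$, then $F\leqslant12t+t^{-2}-13t^4$. For $t\geqslant\frac9{10}$ this function is concave, so it lies below its tangent at $1$, and $F\leqslant42(1-t)$.

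Item 1 is clear for $t\leqslant\frac9{10}$, because $T\leqslant\frac{11}{10}t$. For $\frac9{10}\leqslant t\leqslant1$, the bound $\tilde P\geqslant4t+t^4$ gives

$$T\leqslant t+\frac{4.2\,(1-t)}{4+t^3}\leqslant1.$$

In item 2 we have $a\leqslant t$, so $\tilde P\leqslant4t+2t^4<8$. This gives the bound on $r$, and the bound on $T$ follows.

For item 3, note that $\Theta'\geqslant\frac{14}{15}$ on $[0,1]$. If $r>1$, then $T=\frac{11}{10}t\geqslant\Theta(t)$, so assume that $r\leqslant1$. If $a\geqslant t$, then $\tilde P-A\leqslant t^4$ and $A\geqslant4t$. Hence

$$r\geqslant\frac4{4+t^3}\geqslant\frac45+\frac4{25}(1-t),$$

and again $T\geqslant\Theta(t)$. If $a<t$, then $4t+t^4\leqslant\tilde P\leqslant6t$, and the last product in (3.19) is at most $20t^3(t-a)$. Therefore

$$T=t+\frac{tF}{10\tilde P}\geqslant\Theta(t)-\frac{2t^3}{4+t^3}(t-a)\geqslant\Theta(t)-\tfrac25(t-a)\geqslant\Theta(a).$$

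Item 3 follows because $\Theta$ is increasing. □

We can now show that Algorithm 2.1 attains the bound of Theorem 3.5.

**Theorem 3.7** Suppose that A.1–A.4 hold and that Algorithm 2.1 is started with $\Delta_0\geqslant\mu^{1/3}$. Then

$$K_{\rm s}=K_*+O(1).$$

All unsuccessful iterations before $K$ precede the first successful one, and there are at most $\log_4(\Delta_0/\mu^{1/3})+O(1)$ of them.

**Proof.** Let $d_k=\Delta_k/(\varepsilon h(x_k))$ and $t_{\min}=\frac15\min[\frac14,1/h(x_0)]$. The functions $r$ and $T$ are Lipschitz continuous on $[0,2]\times[t_{\min},2]$. Lemma 3.6 may thus be used with errors $O(\varepsilon)$ in its hypotheses and conclusions.

*The first success.* While $x_k=x_0$ we have $z_k=0$, so (3.5) excludes interior steps with $t_k\leqslant\bar t$. If $5t_{\min}\leqslant d_k\leqslant1$, then $\rho_k\geqslant\frac34-O(\varepsilon)$ and the step is accepted. This gives the bound on the initial rejections. We renumber the first successful iteration as $0$, so that $5t_{\min}\leqslant t_0=d_0<\frac95$.

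We claim that $d_1\leqslant1+O(\varepsilon)$. This is clear if $\tilde\rho_1<\frac25$, and follows from Lemma 3.6(1) if $t_0\leqslant1$. In the remaining case,

$$\tfrac25-O(\varepsilon)\leqslant r(0,t_0)=\frac{4-t_0^3}{4+2t_0^3}\leqslant\tfrac12.$$

Then $t_0\leqslant1.11$ and $\psi_0\leqslant0.85+O(\varepsilon)$, so $d_1<1$. We also have $d_1\geqslant\frac14t_0-O(\varepsilon)$, and (3.5) then gives $t_1\geqslant t_{\min}$.

*The induction.* We show that, for a suitable constant $\kappa$,

$$t_{\min}\leqslant t_j\leqslant e^{\kappa\varepsilon} \tag{3.20}$$

for $1\leqslant j<\min[K,2K_*]$. This holds for $j=1$. Assume it for $1\leqslant j\leqslant k$.

For small $\varepsilon$ we have $t_j\leqslant1.01$, so (3.12) gives $\rho_j>0.7$ and $\tilde\rho_{j+1}>0.45$. These iterations are therefore successful and use (2.4). The radius stays below $2\varepsilon\max h$, so the cap is inactive and $d_{j+1}\leqslant\bar t$. At each iteration the radius is *kept*, *halved*, or *reset* to $\psi_j\|s_j\|$.

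Put $y_j=\log t_j$ and $p_j=\log d_j$. By (3.5),

$$y_{j+1}=\min[p_{j+1},-2y_j]+O(\varepsilon),\qquad0\leqslant j\leqslant k. \tag{3.21}$$

For $1\leqslant j\leqslant k$, Lemma 3.6(1) and (2) give two further facts:

- a reset yields $p_{j+1}\leqslant\frac23\max[y_j,0]+O(\varepsilon)$;
- the radius can be kept only if $y_j\leqslant O(\varepsilon)$.

In particular, $p_1,p_2\leqslant O(\varepsilon)$. None of these constants depends on $\kappa$. Let $C$ be sufficiently large compared with them, and take $\kappa\geqslant C$.

*The upper bound in (3.20).* Suppose that some $1\leqslant i\leqslant k+1$ satisfies $y_i\geqslant C\varepsilon$ and $p_i>\kappa\varepsilon$. Then $i\geqslant3$, and (3.21) gives

$$y_{i-1}\leqslant-\tfrac12y_i+O(\varepsilon)<0.$$

A reset at iteration $i-1$ would give $p_i\leqslant O(\varepsilon)$, so none occurred. Hence $p_{i-1}\geqslant p_i-O(\varepsilon)>0$, and $s_{i-1}$ is interior. It follows that $y_{i-1}=-2y_{i-2}+O(\varepsilon)$, and thus that $y_{i-2}\geqslant\frac15y_i$.

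The radius was consequently not kept at iteration $i-2$. Nor was it reset, since that would give $p_i\leqslant\frac23\kappa\varepsilon+O(\varepsilon)<\kappa\varepsilon$. It was therefore halved, and we have shown that

$$i\geqslant3,\qquad y_{i-2}\geqslant\tfrac15y_i,\qquad p_{i-2}\geqslant p_i+\tfrac12. \tag{3.22}$$

Fix an integer $N>2\log\bar t$ and let $\kappa=5^NC$. If $y_{k+1}>\kappa\varepsilon$, then also $p_{k+1}>\kappa\varepsilon$, and we may apply (3.22) $N$ times, starting from $i=k+1$. This produces a scaled radius larger than $\bar t$, which is impossible.

*The lower bound in (3.20).* Suppose that $t_{k-1},t_k\geqslant m$ for some $m\in[t_{\min},1]$. Since $\Delta_{k+1}\geqslant\psi_k\|s_k\|$ and $t_k^{-2}\geqslant1-O(\varepsilon)$, Lemma 3.6(3) and (3.21) give

$$t_{k+1}\geqslant\Theta(m)-C'\varepsilon$$

for a constant $C'$. With $\alpha=t_{\min}/30$, we obtain

$$t_{k+1}\geqslant m+\alpha(1-m)\qquad\text{whenever }1-m\geqslant C'\varepsilon/\alpha. \tag{3.23}$$

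The choice $m=t_{\min}$ completes the induction.

*The count.* Applying (3.23) at two consecutive iterations raises a common lower bound $m$ for two consecutive steps to $m+\alpha(1-m)$. Together with (3.20), this gives

$$|1-t_j|\leqslant(1-\alpha)^{\lfloor j/2\rfloor}+O(\varepsilon).$$

By (3.6), $\Lambda(x_k)=k+O(1)$ for $k\leqslant\min[K,2K_*]$, and the result follows. □

### 3.4 The Cost of the Classical Update

We call a choice of radii *classical* if, for some fixed $\gamma>1$,

$$\rho_k\geqslant1\quad\Longrightarrow\quad\Delta_{k+1}\geqslant\min[\gamma\|s_k\|,\Delta_{\max}]\quad\text{or}\quad\|s_k\|<\Delta_k\leqslant\Delta_{k+1}. \tag{3.24}$$

Nothing is required when $\rho_k<1$. The condition holds for rules that multiply the radius by a fixed factor after very successful iterations. It also holds for the classical rule tested by Bastin et al. (2007), and for Algorithm 4.1 of Nocedal and Wright (2006).

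At successful iterations, Algorithm 2.1 satisfies the same condition with $\gamma=\frac{11}{10}$ and with $\tilde\rho_{k+1}$ in place of $\rho_k$. Its guarantee holds for all bounded Hessian errors. We now show that no classical choice of radii has such a guarantee. The errors serve to prevent the iterates from remaining by accident near the unstable fixed point of $a\mapsto a^{-2}$.

**Theorem 3.8** Suppose that A.1–A.4 and (3.24) hold, with $\eta_1>0$. Let

$$E_k=\pm M\,v(x_k)v(x_k)^T,$$

with the plus sign if and only if $a_k\geqslant1$. If $M$ exceeds a constant depending only on the valley, then

$$K\geqslant K_*+\kappa_{\rm cl}\frac{K_*}{\log K_*} \tag{3.25}$$

for some $\kappa_{\rm cl}>0$ independent of $\mu$ and of the radii.

**Proof.** We may assume that $K\leqslant2K_*$. Choose $\nu\in(0,\frac14)$ such that $\gamma(1-\nu)>1+\nu$, and such that $A/P>\frac76$ for $a,t\in[1-\nu,1+\nu]$.

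Since $\eta_1>0$, inequality (3.18) keeps $t_k$ a fixed distance below the golden ratio. The second expression in (3.17) is therefore at least a positive multiple of $t_k-1$, up to $O(\varepsilon)$. By Lemma 3.4, there is then a constant $\bar\sigma\in(0,\frac1{20})$ such that

$$\sigma_{k-1},\sigma_k\leqslant\bar\sigma\quad\Longrightarrow\quad\text{both steps are accepted and regular, and }|t_k-1|\leqslant\nu. \tag{3.26}$$

Indeed, the second case of (3.17) bounds $t_{k-1}$ and $t_k$ from above, and the first case then bounds $t_k$ from below.

Let $L=\lceil\log_2(1/\varepsilon)\rceil$, and suppose that $2L+3$ consecutive iterations all have loss at most $\bar\sigma$. The last $2L+1$ of them have $a_k,t_k\in[1-\nu,1+\nu]$, and hence $\rho_k>1$.

If one of these steps lies on the boundary, (3.24) shows that every later radius in the block is at least $\gamma$ times the length of the shortest of them. Since $h$ varies by only $O(L\varepsilon)$ over the block, all later steps in it are interior. The last $2L+1$ iterations therefore contain $L$ consecutive interior steps.

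For these steps, (3.5) and (3.7) give

$$a_k^2t_k=1-e_kt_k+O(\varepsilon),$$

with a constant independent of $M$. Also $|e_k|t_k\geqslant M\varepsilon\min h/(2\max G)$. For large $M$ we thus have $a_k^2t_k\leqslant1-2\varepsilon$ when $a_k\geqslant1$, and $a_k^2t_k\geqslant1+2\varepsilon$ when $a_k<1$. In both cases,

$$|\log t_k|\geqslant2|\log a_k|+\varepsilon.$$

After $L$ steps, $|\log t_k|\geqslant(2^L-1)\varepsilon\geqslant1-\varepsilon$, which contradicts $|t_k-1|\leqslant\nu$.

Every block of $2L+3$ iterations therefore contains a loss larger than $\bar\sigma$. By Theorem 3.5, there are at least $\lfloor(K_*-O(1))/(2L+3)\rfloor$ disjoint blocks. The negative losses sum to $O(1)$ in absolute value, so (3.16) yields (3.25). □

The errors can be absorbed into the objective function, so the separation persists with exact Hessians.

**Corollary 3.9** Suppose that A.1, A.2 and A.4 hold. Consider a method that uses Steps 1 and 2 with exact Hessians and $\eta_1>0$. Suppose that its radii always satisfy (3.24) and are determined by the function values, gradients and Hessians already evaluated, derivatives being evaluated only at iterates.

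For every small $\mu$, there is a $C^2$ function $\pi$ with $|\pi|+\|\nabla\pi\|\leqslant\mu$ and $\|\nabla^2\pi\|=O(1)$ such that this method satisfies (3.25) on $f+\pi$. On the same function, Algorithm 2.1 with exact Hessians and $\Delta_0\geqslant\mu^{1/3}$ satisfies the conclusions of Theorem 3.7.

**Proof.** Run the method on $f$ with the errors of Theorem 3.8, stopping at the crossing or after $\lceil2K_*\rceil$ iterations. Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. Define

$$\pi(x)=\sum\tfrac12\langle x-x_k,E_k(x-x_k)\rangle\,\chi\Big(\frac{x-x_k}{\tau}\Big),$$

where the sum is over the distinct iterates.

For small $\tau$, the supports are disjoint, and none contains a trial point other than its centre. Then $\nabla^2\pi=O(M)$, while $\pi$ and $\nabla\pi$ tend to zero with $\tau$. The method receives the same data on $f+\pi$ as in the original run, and so repeats it.

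The constants in Theorem 3.7 are uniform over the functions $f_0+\pi$. Replacing $f_0$ by $f_0+\pi$ changes $K_*$ by only $O(\varepsilon^2)$, which gives the last assertion. □

The threshold $4/5$ is dictated by the valley. Suppose that any method satisfying A.1–A.4 with $\eta_1>0$ has $K=K_*+o(K_*)$. Then (3.16) and (3.26) show that, for every small fixed $\nu$, all but $o(K_*)$ of its iterations have $a_k$ and $t_k$ within $\nu$ of one. Its retrospective ratio is therefore close to $4/5$ at almost all iterations, whether or not the method computes it.

## 4 Comparison with published numerical experience

We report no new computations, but (3.2) can be compared with the tables of Bastin et al. (2007). The problem `MARATOSB` has

$$f(x)=x_1+10^6(x_1^2+x_2^2-1)^2$$

and starts at $(1.1,0.1)$. Its floor is the unit circle, on which $G=\sin\vartheta$ and $b=2$ at polar angle $\vartheta$. Integrating from the angle of the starting point to the solution gives

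$$K_*=(4\cdot10^6)^{1/3}\int_{\arctan(1/11)}^{\pi}(\sin\vartheta)^{-1/3}\,d\vartheta\approx620.$$

The retrospective rule tested in that report has threshold $0.9$. By (3.14), it leaves a steady radius unchanged when $\frac49<t^3<1$. Steps in this range would cross the valley in between 620 and 812 iterations, and the reported count is 678. The classical rule enlarges every steady active radius, and its reported count is 850.

This is only a consistency check. The starting point is off the floor, the slope vanishes at the solution, and the tested rule is not Algorithm 2.1.

## 5 Conclusion and perspectives

Along a narrow valley with a one-dimensional curved floor, the classical and retrospective ratios move in opposite directions as a steady step lengthens. Under A.1–A.4, this allows a retrospective update with threshold $4/5$ to match the best possible sequence of radii, up to a bounded number of iterations and its initial rejections. Updates satisfying the classical condition (3.24) can be forced to lose at least a multiple of $K_*/\log K_*$ iterations.

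This separation concerns the excess over $K_*$. We have not proved a gap in the leading constant. Nor does Theorem 3.8 cover rules that stop expanding when the classical ratio is well above one, in the spirit of Walmag and Delhez (2005). Formula (3.14) suggests $4/3$ as the natural target for such a rule.

The analysis leaves out inflection points, the final approach to a minimizer, and inexact subproblem solutions. The largest expansion factor in Algorithm 2.1, namely $11/10$, was chosen for the proof and is probably too cautious for general use. Floors of higher dimension are the most interesting open case, because there the radius affects the direction of travel as well as its speed.
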